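\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{M_{\lambda,p}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}

\title{Sharp Stability of the Riemannian Borell--Brascamp--Lieb Inequality\\ for Nondegenerate Densities on Convex Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

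\begin{abstract}
Figalli, van Hintum and Tiba proved that functions with deficit $\delta$ in the Euclidean Borell--Brascamp--Lieb inequality are $O(\sqrt\delta)$-close to an extremizer. We show that curvature changes this law. We study the Riemannian inequality of Cordero-Erausquin, McCann and Schmuckenschl\"ager under $\Ric\ge(n-1)k$, where $k\neq0$ or $\Ric>0$. The densities are bounded above and below on their supports, which are arbitrary Borel subsets of a convex ball (or, for $k>0$, the whole manifold). We prove that their distance to a common extremizer is $O(\delta^{2/(n+3)})$, with a constant depending on the manifold and the bounds. This exponent is attained on suitable manifolds when $k<0$, and when $k>0$ and $n\ge4$. The square root law fails already on the round sphere $S^n$ for $n\ge3$. For $n\geq5$ it also fails for the Brunn--Minkowski inequality on some arbitrarily small perturbations of $S^n$.
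\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

A stability theorem for a geometric inequality bounds the distance to the extremizers by a power of the deficit. For the isoperimetric, Brunn--Minkowski and Pr\'ekopa--Leindler inequalities in $\R^n$, the optimal power is now known to be $1/2$ in every dimension. The last two inequalities have Riemannian versions, which lie at the origin of the synthetic theory of Ricci curvature. Here we study their stability.

\subsection{The Euclidean inequalities}
Fix $\lambda\in(0,1)$ and write $\mu=1-\lambda$. Let $\M(a,b)=(\lambda a^p+\mu b^p)^{1/p}$, read as $a^\lambda b^\mu$ if $p=0$ and as $0$ if $ab=0$. If $f,g$ are probability densities on $\R^n$, $p\ge-1/n$, and $h(\lambda x+\mu y)\ge\M(f(x),g(y))$ for all $x,y$, then $\int h\ge1$. This is the Borell--Brascamp--Lieb inequality \cite{Bor,BL}. The case $p=0$ is the Pr\'ekopa--Leindler inequality.

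Following \cite{Chr,FJ,BFR} and many other works, Figalli, van Hintum and Tiba \cite{FHT} proved the sharp stability theorem: if $p>-1/n$ and $\int h=1+\delta$, then $f$ and a translate of $g$ are $O_{n,\lambda,p}(\sqrt\delta)$-close in $L^1$ to one $p$-concave function. If $f=g$, the rate is linear in $\delta$. See \cite{MR} for later work on the dependence on $\lambda$. We shall use the following result for sets.

\begin{thm}[{\cite[Theorem 1.4]{BMStab}}]\label{BM}
If $A,B\subset\R^m$ have equal volume and $|\lambda A+\mu B|\le(1+\delta)|A|$, with $\delta$ small in terms of $m$ and $\lambda$, then $|\co(A)\setminus A|+|\co(B)\setminus B|\le C_{m,\lambda}\delta|A|$.
\end{thm}

\subsection{The Riemannian inequality}
Let $(M,\mathsf g)$ be a smooth, complete, connected Riemannian manifold of dimension $n\ge2$ with $\Ric\ge K:=(n-1)k$. For $d=d(x,y)$, let $[x,y]_\lambda$ be the set of points $z$ with $d(x,z)=\mu d$ and $d(z,y)=\lambda d$. Put
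\[
\beta_t=\beta_t(d)=\Big(\frac{\sin(t\sqrt k\,d)}{t\sin(\sqrt k\,d)}\Big)^{n-1},
\]
with the usual meaning for $k\le0$, and with $\beta_t=\infty$ if $kd^2=\pi^2$.

\begin{defn}
A triple $(f,g,h)$ of nonnegative Borel functions is \emph{admissible} if
\[
h(z)\ge\M\big(f(x)/\beta_\lambda,\ g(y)/\beta_\mu\big)\qquad\text{for all }x,y\in M,\ z\in[x,y]_\lambda .
\]
A function $\ell$ is \emph{$(k,p)$-concave} if $(\ell,\ell,\ell)$ is admissible for every $\lambda\in(0,1)$.
\end{defn}

Cordero-Erausquin, McCann and Schmuckenschl\"ager \cite{CMS} proved that $\int h\ge1$ for every admissible triple with $\int f=\int g=1$ and $p\ge-1/n$. Every $(k,p)$-concave probability density gives equality. Balogh and Krist\'aly \cite{BK} described the equality cases, and bounded the deficit from below by an integral involving the optimal transport map. Stability under Ricci bounds has been studied for the isoperimetric and Sobolev inequalities, see e.g.\ \cite{CMM,FV}. For the inequality of \cite{CMS}, we know of no earlier estimate of the distance to the extremizers.

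The proof in \cite{FHT} cuts space by hyperplanes and takes $p$-concave hulls face by face. A general manifold has no totally geodesic hypersurfaces, so these tools are not available. As we shall see, the conclusion changes as well.

\subsection{Main results}
We assume throughout that
\begin{equation}\label{N}
k\ne0\qquad\text{or}\qquad \Ric>0 .
\end{equation}
This rules out translations. We call $\bar B(o,R)$ a \emph{convex ball} if there are $R'>R$ and $\kappa>0$, with $R'\sqrt\kappa<\pi/2$, such that $B(o,R')$ has sectional curvature at most $\kappa$, contains no pair of cut points, and contains the minimizing geodesics between its points. Examples are small balls in any manifold, all balls in a Cartan--Hadamard manifold, and spherical caps smaller than a hemisphere.

\begin{thm}\label{main}
Assume \eqref{N}. Let $\lambda\in(0,1)$, $p\in(-1/n,\infty)$, $H\ge1$, and let $\Omega\subset M$ be compact. Let $(f,g,h)$ be an admissible triple such that
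\begin{itemize}
\item $f,g$ vanish outside $\Omega$ and take values in $\{0\}\cup[1/H,H]$,
\item $\int f=\int g=1$, and
\item $\int h=1+\delta$ for some $\delta\in(0,1]$.
\end{itemize}
Suppose that either \textup{(a)} $\Omega$ is a convex ball, or \textup{(b)} $k>0$, $\Omega=M$ and $f,g>0$. Then there is a $(k,p)$-concave function $\ell$ with
\[
\int_M\big(|f-\ell|+|g-\ell|+|h-\ell|\big)\le C\,\delta^{\frac2{n+3}},\qquad C=C(M,k,\Omega,\lambda,p,H).
\]
\end{thm}

No regularity is assumed of $f$, $g$ or their supports. Taking $k=p=0$, normalized indicator functions, and a level set of $\ell$, we obtain a statement for sets.

\begin{cor}\label{sets}
Let $\Ric>0$, let $\Omega$ be a convex ball, and let $A,B\subset\Omega$ be Borel sets with $|A|=|B|\ge v>0$. If $|[A,B]_\lambda|\le(1+\delta)|A|$ with $\delta\in(0,1]$, then $|A\triangle S|+|B\triangle S|\le C(M,\Omega,\lambda,v)\,\delta^{2/(n+3)}$ for some geodesically convex set $S$.
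\end{cor}

The exponent in Theorem \ref{main} is optimal, even when $f=g$.

\begin{thm}\label{optimal}
Let $p=0$ and $\lambda\in(0,1)$. In each case below there are $c>0$ and examples with $\delta\to0$.
\begin{enumerate}[(i)]
\item Let $k<0$ and $n\ge2$, or $k>0$ and $n\ge4$. For suitable fixed $M,\Omega,H$, there are triples $(f,f,h)$ as in case \textup{(a)} with $\int|f-\ell|\ge c\,\delta^{2/(n+3)}$ for every $(k,0)$-concave $\ell$.
\item On the round sphere $S^n$, with $k=1$ and fixed $H$, there are triples $(f,f,h)$ as in case \textup{(b)} with $\int|f-\ell|\ge c\,\delta^{3/(n+4)}$ for every $(1,0)$-concave $\ell$.
\item Let $n\ge3$. There are metrics on $S^n$, arbitrarily $C^\infty$-close to the round one, and sets $A=B$ as in Corollary \ref{sets}, with fixed $\Omega$ and $v$, such that $|A\triangle S|\ge c\,\delta^{2/n}$ for every geodesically convex $S$.
\end{enumerate}
\end{thm}

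\begin{rmk}
Our constant comes from a compactness argument and is not explicit. It must depend on the upper bound for $f$ and $g$: for $k=0$, two tiny adjacent balls of equal volume have a tiny deficit. We do not know whether the lower bound can be dropped. The exponent is sharp for the class of all manifolds, and a particular manifold may do better. For the round sphere with $p=0$, our results place the best exponent in case \textup{(b)} between $2/(n+3)$ and $3/(n+4)$. For Corollary \ref{sets} and $n\geq 3$, they place it between $2/(n+3)$ and $2/n$.
\end{rmk}

\subsection{Proof of Theorem \ref{main}}
As in \cite{FHT}, we separate the comparison of $f$ with $g$ from the construction of $\ell$. The new exponent enters only in the second part.

\begin{thm}\label{close}
In the setting of Theorem \ref{main}, without assuming \textup{(a)} or \textup{(b)}, we have $\int(|f-g|+|f-h|)\le C\sqrt\delta$.
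\end{thm}

\begin{thm}\label{concave}
In the setting of Theorem \ref{main}, there is a $(k,p)$-concave $\ell$ with $\int|f-\ell|\le C\delta^{2/(n+3)}$.
\end{thm}

Since $2/(n+3)<1/2$, Theorem \ref{main} follows by the triangle inequality. Note that Theorem \ref{concave} is needed for $f\neq g$. Reducing to one function through $\min\{f,g\}$, as in \cite{FHT}, would halve the exponent.

\subsection{Structure of the paper}
Sections \ref{notation} and \ref{outline} contain notation and an outline. Section \ref{prelim} proves a qualitative stability result. Theorems \ref{close}, \ref{concave} and \ref{optimal} are proved in Sections \ref{sec:close}, \ref{sec:concave} and \ref{sec:optimal}.

\section{Notation}\label{notation}
If Theorem \ref{close} or \ref{concave} failed, it would fail along a sequence of triples with $\delta\to0$. In Sections \ref{prelim}--\ref{sec:concave} we fix such a sequence, pass freely to subsequences, and omit the index. Constants $C,c>0$ may depend on the sequence but not on the index.

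Let $X=M\times\R$, with points $a=(x,\eta)$ and $b=(y,\eta')$. Put
\[
A=\{(x,\eta):f(x)>0,\ 0\le\eta\le f(x)\},
\]
and define $B$ and $Z$ likewise from $g$ and $h$. Thus $|A|=|B|=1$ and $|Z|=1+\delta$. If $x,y$ are not cut points of each other, $\{z\}=[x,y]_\lambda$ and $\eta,\eta'>0$, let
\[
P(a,b)=\big(z,\M(\eta/\beta_\lambda,\eta'/\beta_\mu)\big).
\]
This map is smooth, both of its partial differentials are invertible, and $P(A,B)\subset Z$.

In case (a), let $\omega=4\eta_0\cos(\sqrt\kappa\,d(o,\cdot))^{-n}$, with $\eta_0>0$ so small that $\omega\le1/(2H)$ on $B(o,R')$. Otherwise let $\eta_0=1/(8H)$. For $a,b$ within a small fixed distance, define $a\circ b$ by changing the height of $P(a,b)$ with a smooth cutoff in $\eta$: it is unchanged for $\eta\ge\eta_0$, and is $\lambda\eta+\mu\eta'$ for $\eta\le\eta_0/2$. The symbol $\circ$ always refers to such nearby pairs. For these, $f(x)g(y)>0$ implies $h(z)\ge1/(2H)$. Hence, in any chart,
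\[
A\circ B\subset Z,\qquad a\circ b=\lambda a+\mu b+O(|a-b|^2).
\]

\begin{defn}
A \emph{path} is a curve $(\gamma,\eta)$ in $M\times(0,\infty)$ such that $\gamma$ is a geodesic and $\ddot\eta=(1-p)\dot\eta^2/\eta+K\eta|\dot\gamma|^2$.
\end{defn}
Paths are the geodesics of a torsion-free connection. In terms of $F=\eta^p/p$ the equation is $\ddot F=pK|\dot\gamma|^2F$. For $p=0$ we use $F=\log\eta$ and $\ddot F=K|\dot\gamma|^2$. Over a geodesic of length $d$ with $-pKd^2<\pi^2$, any two end heights determine a unique path, and the comparison principle holds.

\begin{lem}\label{path}
Let $kd^2<\pi^2$ and $-pKd^2<\pi^2$. A path on $[0,1]$ from height $\eta$ to height $\eta'$, over a geodesic of length $d$, has at time $\mu$ the height $\M(\eta/\tilde\beta_\lambda,\eta'/\tilde\beta_\mu)$. Here $\tilde\beta_t\le\beta_t$, strictly if $kd\ne0$, and $\log(\beta_t/\tilde\beta_t)=c_tk^2d^4+O(d^6)$ with $c_t>0$.
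\end{lem}
\begin{proof}
Let
\[
L_t(u)=\frac1u\log\frac{\sin(t\sqrt u\,d)}{t\sin(\sqrt u\,d)}=\frac{(1-t^2)d^2}6+\frac{(1-t^4)ud^4}{180}+O(d^6).
\]
Then $\beta_t=e^{KL_t(k)}$, and solving for $F$ gives $\tilde\beta_t=e^{KL_t(-pK)}$. By Euler's product, $uL_t(u)$ is the sum over $m\ge1$ of the strictly convex functions $\log\frac{1-t^2v}{1-v}$, where $v=ud^2/(m\pi)^2$. So $L_t$ is strictly increasing. Finally, $k+pK=k(1+p(n-1))$ has the sign of $K$.
\end{proof}

\section{Theorems \ref{close} and \ref{concave}: structure of the proof}\label{outline}
\begin{enumerate}
\item By compactness, $A$, $B$ and $Z$ converge to one Lipschitz domain.
\item One-dimensional sumset estimates replace them by Lipschitz epigraphs. The cost is the deficit plus the squared $L^2$ distance between the graphs for $A$ and $B$.
\item The sumset controls the high frequencies of that distance, and optimal transport controls the low ones. So the total cost is $O(\delta)$, and the deficit is carried by a function $e$ on the graph with $\int e=O(\delta)$.
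\item We smooth the graph at scale $r$, which costs $r^2$. In a chart adapted to a given direction, Theorem \ref{BM} shows that the smoothed graph violates convexity by at most $r^2+r^{-n-2}\int_{B_r}e$. Letting the scale vary convexly absorbs the errors near edges.
\item A violation of size $\sigma$ on a ball of radius $r$ is repaired by a cone of slope $\sigma r$. The total cost is $r^2+\delta r^{-n-1}$, and we take $r=\delta^{1/(n+3)}$.
\end{enumerate}

\section{Preliminary results}\label{prelim}
We recall some facts from \cite[Sections 4--6]{CMS} and \cite[Chapters 5, 8, 11, 14, 19]{Vil}. Two probability densities $f,g$ on $\Omega$ have a unique optimal plan $\pi$ for the cost $d^2$, and it is stable under weak convergence. Almost no pair $(x,y)$ is a cut pair, and each of $x$, $y$, $z\in[x,y]_\lambda$ determines the other two. The point $z$ has a density $\rho$, and
\[
x=\exp_z(-\mu w(z)),\qquad y=\exp_z(\lambda w(z)),
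\]
for a vector field $w$ whose Lipschitz norm is bounded in terms of $M,\Omega,\lambda$. At $\rho$-a.e.\ $z$, the map $\nabla w$ is symmetric, with $-1/\lambda-C|w|^2\le\nabla w\le1/\mu+C|w|^2$. The differential $J(t)$ of $z\mapsto\exp_z(tw(z))$ is invertible for $t\in[-\mu,\lambda]$, and
\begin{equation}\label{OT}
\rho(z)=f(x)\det J(-\mu)=g(y)\det J(\lambda)\le M_{\lambda,-1/n}\big(f(x)/\beta_\lambda,g(y)/\beta_\mu\big).
\end{equation}

For our triples, \eqref{OT} gives $\rho\le C$ and $\rho\le h$. Let $\mathcal R$ be the ratio of the two arguments of the mean. Since $\M\ge(1+c\min\{1,\log^2\mathcal R\})M_{\lambda,-1/n}$, we get, as in \cite{BK},
\begin{equation}\label{ratio}
\int\min\{1,\log^2\mathcal R\}\,d\pi\le C\delta .
\end{equation}
Let $\hat\pi$ be the law of $\big((x,uf(x)),(y,ug(y))\big)$, where $(x,y)\sim\pi$ and $u$ is independent and uniform in $[0,1]$. Its marginals are the uniform measures on $A$ and $B$.

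\begin{prop}\label{qual}
Along a subsequence, there is a compact Lipschitz domain $G=\{x\in G_0,\ 0\le\eta\le\ell_0(x)\}$, with $1/H\le\ell_0\le H$, such that the following hold.
\begin{enumerate}[(i)]
\item $|A\triangle G|+|B\triangle G|\to0$, and $A\cup B$ lies within distance $o(1)$ of $G$. Each compact subset of $\Int G$ eventually lies in $Z$.
\item $G\circ G\subset G$. The set $G_0$ contains the minimizing geodesic between any non-cut pair of its points, and along it $\ell_0$ is a supersolution of the path equation.
\item $w\to0$ uniformly on $G_0$.
\end{enumerate}
\end{prop}

Oscillations are excluded by a weak nonlinear form of Kneser's inequality \cite{Kn}.

\begin{lem}\label{density}
Let $P$ be a smooth $\R^m$-valued map near $(a_0,b_0)\in\R^m\times\R^m$ with invertible partial differentials. Suppose that $P(A_j,B_j)\subset Z_j$, and that the indicators of these sets converge weakly to $\theta_A,\theta_B,\theta_Z$.
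\begin{enumerate}[(i)]
\item If $a_j\in A_j$ and $a_j\to a$, then $\theta_Z(P(a,b))\ge\theta_B(b)$ for a.e.\ $b$. The symmetric statement also holds.
\end{enumerate}
If moreover $a_0$, $b_0$ and $c_0=P(a_0,b_0)$ are Lebesgue points and $\theta_A(a_0)\theta_B(b_0)>0$, then:
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item $\theta_Z(c_0)\ge\max\{\theta_A(a_0),\theta_B(b_0)\}$, and $\theta_Z>0$ a.e.\ near $c_0$;
\item if these three values coincide, they equal $1$.
\end{enumerate}
\end{lem}

\subsection{Proof of Proposition \ref{qual}}
Let $\theta_A,\theta_B,\theta_Z$ be weak limits of the indicators, and mark other limits by $\infty$. The plan $\pi_\infty$ is optimal between $f_\infty=\int\theta_A\,d\eta$ and $g_\infty=\int\theta_B\,d\eta$. Its interpolant is $\rho_\infty=\int\theta_Z\,d\eta$, because $\int(h-\rho)\to0$.

\emph{Step 1: $\pi_\infty$ is diagonal.} By \eqref{ratio}, $\eta/\beta_\lambda=\eta'/\beta_\mu$ holds $\hat\pi_\infty$-a.e. So $P(a,b)=(z,\eta/\beta_\lambda)$, and this point has an absolutely continuous law. Hence Lemma \ref{density}(ii) applies at a.e.\ pair. Integrating in the height gives $\rho_\infty(z)\ge\max\{f_\infty(x)/\beta_\lambda,g_\infty(y)/\beta_\mu\}$. In the rest of this step, $w$ and $J$ refer to $\pi_\infty$. By \eqref{OT},
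\begin{equation}\label{dets}
\beta_\lambda\det J(-\mu)=\beta_\mu\det J(\lambda)=1 .
\end{equation}
The lemma also shows that $\{\rho_\infty>0\}$ agrees a.e.\ with an open set.

Suppose that $d=|w(z)|>0$. Write $\mathcal U=J'J^{-1}$ in a parallel frame whose first vector is tangent to the geodesic. Put $j_1=\exp\int_0^t\mathcal U_{11}$ and $j_2=(\det J/j_1)^{1/(n-1)}$. The Riccati equation gives $j_1''\le0$ and $j_2''\le-kd^2j_2$. Equality in both forces $\mathcal U_{1i}=0$ for $i>1$, the transversal block of $\mathcal U$ to be scalar, and $\Ric(w,w)=Kd^2$. By comparison,
\[
1\ge\lambda j_1(-\mu)+\mu j_1(\lambda),\qquad
1\ge\lambda\beta_\lambda^{\frac1{n-1}}j_2(-\mu)+\mu\beta_\mu^{\frac1{n-1}}j_2(\lambda).
\]
Add the first inequality to $n-1$ times the second. By \eqref{dets} and the AM--GM inequality, the right side is at least $n$. So equality holds throughout. Thus $j_1\equiv1$, $j_2(-\mu)^{n-1}=1/\beta_\lambda$, $j_2(\lambda)^{n-1}=1/\beta_\mu$, and
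\[
\nabla w=\sigma\,(I-w\otimes w/d^2),\qquad\text{where }\sigma=j_2'(0)\text{ depends only on }d.
\]
Unless $\pi_\infty$ is diagonal, this holds a.e.\ on a nonempty open set. There $\nabla|w|^2=0$, so $d$ and $\sigma$ are locally constant and $w$ is smooth. The identity $\operatorname{div}\nabla_ww=w\cdot\nabla\operatorname{div}w+|\nabla w|^2+\Ric(w,w)$ gives $\Ric(w,w)=-(n-1)\sigma^2$, so $\sigma^2=-kd^2$. By \eqref{N} we must have $k<0$. Then $j_2=e^{\sigma t}$. But $\beta_t<1$ for $k<0$, so $j_2>1$ at both $-\mu$ and $\lambda$, a contradiction.

\emph{Step 2: the limit set.} Now $\hat\pi_\infty$ is diagonal, so $\theta_A=\theta_B$. Apply Lemma \ref{density} at pairs $(a,a)$. It gives $\theta_Z\ge\theta_A$, and the masses agree, so $\theta_Z=\theta_A$. By (ii) and (iii), this function is a.e.\ the indicator of an open set $O$, which we take maximal. In particular the convergence is strong. So $G=\bar O$ has the stated form, with $\ell_0$ upper semicontinuous. By Lemma \ref{density}(i),
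\begin{equation}\label{closed}
P(a,O)\subset O\quad\text{whenever $a$ has positive height and is a limit point of points of $A$.}
\end{equation}
Hence $P(G,G)\subset G$ and $G\circ G\subset G$. Each $c\in\Int G$ equals $P(a,b)$ for some nearby $a\in G$ and $b\in O$, so $O=\Int G$.

Iterating $P$ shows that $G_0$ contains the stated geodesics. Along them, $F=\ell_0^p/p$ (or $\log\ell_0$) satisfies $F(z)\ge\lambda F(x)+\mu F(y)-Cd^2$, so it is semiconcave. Taylor expansion at points of twice differentiability shows that it is a supersolution. Consequently, all points $a\in G$ near a given point are joined within $G$ to a fixed small ball in $O$ by a smooth family of curves. These sweep out a cone at $a$ of fixed axis and aperture, so $G$ is a Lipschitz domain.

\emph{Step 3: conclusion.} Suppose that $a=(x,\eta)\notin G$ is a limit point of points of $A$. We may take $\eta\ge1/H$. If $x\in G_0$, we contradict \eqref{closed} with $b$ close to $(x,\ell_0(x))$. If $x\notin G_0$, we contradict it with $b$ above an almost nearest point of $G_0$ that is not a cut point of $x$. The same applies to $B$.

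For $c$ in a compact subset of $\Int G$, the equation $a\circ b=c$ defines a diffeomorphism $a\mapsto b$ near $c$. There $A$ and $B$ miss only measure $o(1)$, so $c\in Z$. Finally, (iii) holds because the fields $w$ are uniformly Lipschitz, $\int|w|\rho\to0$, and $\rho_\infty$ has support $G_0$. \qed

\subsection{Proof of Lemma \ref{density}}
For (i), pass to the limit in $\mathbf 1_{Z_j}(P(a_j,\cdot))\ge\mathbf 1_{B_j}$. This gives the first part of (ii). For every $c$ near $c_0$, the set of $a$ such that $\theta_A(a)\theta_B(b)>0$, where $P(a,b)=c$, has positive measure, since $a_0$ and $b_0$ are Lebesgue points. So the second part follows from (i) and Fubini's theorem.

For (iii), suppose the common value is $\vartheta<1$. After a blow-up, linear changes of variables and a diagonal argument, we have maps $P_j\to a+b$ in $C^1_{\rm loc}$, and all three indicators tend weakly to $\vartheta$. We may take $A_j$ closed. Comparing measures, we see that
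\begin{equation}\label{fill}
P_j(A_j,b)\text{ fills all but measure $o(1)$ of $Z_j$ in any fixed ball, uniformly for bounded }b\in B_j.
\end{equation}
Let $\mathbb B$ be the unit ball, and let $\psi(a)=|\{b\in B_j\cap\frac14\mathbb B:P_j(a,b)\notin Z_j\}|$. By \eqref{fill} and Fubini's theorem, $\psi\ge\frac\vartheta2|\frac14\mathbb B|$ on all but measure $o(1)$ of $\mathbb B\setminus A_j$.

Let $N_s=\{0<\operatorname{dist}(\cdot,A_j)\le s\}$. Given a small $\eps>0$, by continuity there are $s=s_j\to0$ with $|N_s\cap\mathbb B|=\eps$. Moving each point halfway to a nearest point of $A_j$ shrinks distances by a factor at most $2$, since nearest-point maps are monotone. Hence $|N_{2s}\cap\frac12\mathbb B|\le2^m\eps$.

Take $a'\in N_s\cap\mathbb B$, a point $a\in A_j$ within $s$ of it, and $b_1\in B_j$ within $o(1)$ of $a$. By \eqref{fill}, for all but measure $o(1)$ of the $b\in B_j\cap\frac14\mathbb B$ we have $P_j(a,b)=P_j(\tilde a,b_1)$ with $\tilde a\in A_j$. Then $P_j(a',b)=P_j(\tilde a',b_1)$ with $|\tilde a'-\tilde a|\le2s$. This point lies in $Z_j$ unless $\tilde a'\in N_{2s}$. The map $b\mapsto\tilde a'$ is $C^1$-close to the identity, so $\psi(a')\le2^m\eps+o(1)$. For small $\eps$ this contradicts the lower bound on $\psi$. \qed

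\section{Proof of Theorem \ref{close}}\label{sec:close}
Choose a smooth vector field $V$ which, along $\partial G$, points into $G$ strictly inside the Lipschitz cones. Its flow from a smooth transversal hypersurface $\Sigma$ close to $\partial G$ identifies a neighbourhood of $\partial G$, the \emph{collar}, with $\Sigma\times(-1,1)\ni(\xi,\tau)$. There $V=\partial_\tau$ and $G=\{\tau\ge U_G(\xi)\}$, with $U_G$ Lipschitz and $|U_G|\le1/4$. In case (b) we take $V$ vertical. In case (a) we arrange that $V(\eta-\omega)>0$ where $\eta=\omega$. This is done by adding a vertical field, since $\partial G$ is vertical there.

Let $E(U)$ be the set that equals $\{\tau\ge U(\xi)\}$ in the collar and $G$ outside it. By Proposition \ref{qual}, for some $\eps=o(1)$,
\[
A\cup B\subset E(U_G-\eps),\qquad Z\supset E(U_G+\eps).
\]
Given $U_0,U_1,U$, write
\[
D=U_0-U_1,\qquad e=|\lambda U_0+\mu U_1-U|+D^2,\qquad
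\cE=|A\triangle E(U_0)|+|B\triangle E(U_1)|+\int_\Sigma e .
\]

\begin{prop}\label{graphs}
There are uniformly Lipschitz functions $U_0,U_1,U$, within $O(\eps)$ of $U_G$, such that $E(U_0)\circ E(U_1)\subset E(U)$, $\Int E(U)\subset Z$, and $\cE\le C\delta$.
\end{prop}

\begin{proof}[Proof that Proposition \ref{graphs} implies Theorem \ref{close}]
The sets $A,B,Z$ differ from $E(U_0),E(U_1),E(U)$ by measure $O(\delta)$. These three epigraphs differ from each other by $O(\int e+\int|D|)=O(\sqrt\delta)$.
\end{proof}

We use three lemmas.

\begin{lem}\label{flat}
Let $T_0,T_1$ and $e'\ge0$ be continuous on a closed ball in $\R^n$. Suppose that
\begin{equation}\label{flateq}
(\lambda T_0+\mu T_1-e')(\lambda\xi+\mu\xi')\le\lambda T_0(\xi)+\mu T_1(\xi')\qquad\text{for all }\xi,\xi'.
\end{equation}
Then the convex envelopes $\check T_i$ satisfy $\int(T_i-\check T_i)\le C_{n,\lambda}\int e'$.
\end{lem}

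\begin{lem}\label{construct}
There are $U_0,U_1,U$ as in Proposition \ref{graphs}, with the last estimate replaced by $\cE\le C(\delta+\int D^2)$. Moreover, on small fixed coordinate balls of $\Sigma$, the functions $T_i=U_i+C|\xi|^2$ satisfy \eqref{flateq} with $e'=Ce$.
\end{lem}

\begin{lem}\label{transport}
For these functions, $\int d(a,b)\,d\hat\pi\le C(\sqrt\delta+\cE)$.
\end{lem}

\subsection{Proof of Proposition \ref{graphs}}
Work inside a coordinate ball, and let a subscript $s$ denote convolution with a standard mollifier $\varphi_s$. Since $T_i$ is Lipschitz, $|\nabla^2T_{i,s}|\le C/s$. Convolve \eqref{flateq}, put $\xi'-\xi=v$, and expand to second order. This gives
\[
\lambda\mu\,\nabla D_s\cdot v\le C|v|^2/s+Ce_s .
\]
With $v=cs\nabla D_s$ we get $|\nabla D_s|^2\le Ce_s/s$. Now
\[
D_s-D_{s/2}=(D_s-D_s*\varphi_{s/2})-(D_{s/2}-D_{s/2}*\varphi_s),
\]
so $\|D_s-D_{s/2}\|_2\le C\sqrt{s\cE}$. Summing over dyadic scales gives $\|D-D_s\|_2^2\le Cs\cE$.

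Each value of $D_s$ is the integral of $\mathbf 1_{E(U_1)}-\mathbf 1_{E(U_0)}$ against a function on $X$ of Lipschitz norm at most $C_s$. So $|D_s|\le C_s(\sqrt\delta+\cE)$ by Lemma \ref{transport}. With Lemma \ref{construct} we obtain
\[
\cE\le Cs\,\cE+C_s(\delta+\cE^2).
\]
Fix $s$ small. Since $\cE=o(1)$, we conclude that $\cE\le C\delta$. \qed

\subsection{Proof of Lemmas}
\begin{proof}[Proof of Lemma \ref{flat}]
Choose constants $t_0,t_1$ so that the sets $\{T_i\le\tau\le t_i\}\subset\R^{n+1}$ have equal volume. Their Minkowski combination exceeds this volume by at most $\int e'$. For large $t_i$ the relative excess is small, and Theorem \ref{BM} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{construct}]
Let $A'=A\cup E(U_G+C_1\eps)$, and define $B'$ likewise. If $C_1$ is large, then
\begin{equation}\label{deep}
E(U_G+C_1\eps)\circ E(U_G-\eps)\subset E(U_G+\eps),
\end{equation}
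and similarly in the other order. Indeed, $G\circ G\subset G$ and $\circ$ is bi-Lipschitz in each variable. Thus $A'\circ B'\subset Z$.

\emph{Step 1: columns.} A \emph{column} is a curve $c(t)=(\gamma(t),\eta(t))$ of bounded speed, where $\gamma$ is a geodesic and $\ddot\eta=C_2\eta$. Take $C_2$ large. If $c(t)\in A'$ and $c(t')\in B'$ are close, then $c(\lambda t+\mu t')$ has nonnegative height and lies vertically below $c(t)\circ c(t')$. So it belongs to $Z$.

Let $V_v=V+\sum v_iV_i$, where finitely many smooth fields $V_i$ span the tangent spaces of the collar. Let $v$ range over a ball so small that $V_v$ is uniformly transversal to all graphs of Lipschitz constant $\operatorname{Lip}U_G+1$. For each $v$, the columns leaving $\partial G$ with velocity $V_v$ give a bi-Lipschitz parametrization of a fixed neighbourhood of $\partial G$ by $\partial G\times(-t_0,t_0)$. Its Jacobian $\varpi$ is Lipschitz in $t$.

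Fix a column and regard $A',B',Z$ as sets of times. They contain $[C\eps,t_0)$, and the infima $t_A,t_B$ of $A',B'$ are $O(\eps)$. Let $m_A=|[t_A,t_0)\setminus A'|$, define $m_B$ likewise, and put $\Delta=|A'\triangle B'|$. Adding an almost lowest point of one set to the other set shows that $Z$ misses at most measure $\min\{\lambda m_A,\mu m_B\}$ of $[\lambda t_A+\mu t_B,t_0)$. Hence
\[
\int(\mathbf 1_Z-\lambda\mathbf 1_{A'}-\mu\mathbf 1_{B'})\,\varpi\,dt\ge c(m_A+m_B)-C(t_A-t_B)^2\ge c'(m_A+m_B)-C\Delta^2 .
\]
Here we used $|t_A-t_B|\le m_A+m_B+\Delta$ and $m_A+m_B=O(\eps)$. Integrating over $\partial G$, we get for every $v$
\begin{equation}\label{holes}
\int_{\partial G}(m_A+m_B)\le C(\delta+Q),\qquad Q:=\sup_v\int_{\partial G}\Delta^2 .
\end{equation}

\emph{Step 2: good points.} Fix small constants $t_1,\kappa_1,\alpha$. Call $(\xi,\tau)$, with $|\tau|\le1/2$, \emph{$A$-good} if for all $t\in(0,t_1]$ the set $A'$ has density at least $1-\alpha$ in the ball of radius $\kappa_1t$ about $(\xi,\tau+t)$. This is a closed condition. It holds in $E(U_G+C_1\eps)$ and fails outside $E(U_G-\eps)$.

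Let $a$ lie between these two sets, and let $u$ range over a small fixed ball about $V(a)$. The column with initial data $(a,u)$ belongs to one of our families. Let $\mathcal M(a,u)$ be the supremum over $t\le2t_1$ of the proportion of $[0,t]$ that it spends outside $A'$. The pairs $(u,t)$ are polar coordinates on a cone containing the balls above. So if $a$ is not good, then $\mathcal M(a,u)\ge c\alpha$ on a set of $u$ of measure at least $c\alpha$. On each column, by the weak-type maximal inequality, the points of $A'$ with $\mathcal M\ge c\alpha$ have measure at most $Cm_A/\alpha$. Integrating over all columns and using \eqref{holes}, we find
\begin{equation}\label{bad}
|\{a\in A':a\text{ is not $A$-good}\}|\le C(\delta+Q).
\end{equation}
The same holds for $B$.

\emph{Step 3: the graphs.} Fix a large $L\ge\operatorname{Lip}U_G$, and call $\{(\xi',\tau'):\tau'-\tau\ge Ld(\xi,\xi')\}$ the \emph{cone} at $(\xi,\tau)$. From now on, restrict $\circ$ to pairs at distance at most $1/L$. Let $E(U_0)$ and $E(U_1)$ be generated by the cones at the $A$-good and the $B$-good points. Let $E(U)$ be generated by the cones at the points of $E(U_0)\circ E(U_1)$. The three functions are $L$-Lipschitz and within $O(\eps)$ of $U_G$.

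Let $c\in\Int E(U)$. To show that $c\in Z$, we may assume $c\notin E(U_G+\eps)$. The point $c$ lies in the cone at some $a\circ b$, with $\tau$-increment $t_c>0$. In turn, $a,b$ lie in the cones at good points $a',b'$, with increments $t_a,t_b$. By \eqref{deep}, $t=\lambda t_a+\mu t_b+t_c$ is $O(\eps)$. In collar coordinates,
\[
c=(a'+t\partial_\tau)\circ(b'+t\partial_\tau)+O(t/L).
\]
So for large $L$, the equation $a''\circ b''=c$ defines a bi-Lipschitz map $a''\mapsto b''$ from a ball about $a'+t\partial_\tau$, of radius comparable to $\kappa_1t$, into the ball of radius $\kappa_1t$ about $b'+t\partial_\tau$. For small $\alpha$, some $a''\in A'$ is sent into $B'$. Hence $c\in Z$.

Applying $\circ$ to points of the two graphs gives, in a chart,
\begin{equation}\label{rough}
U(\lambda\xi+\mu\xi')\le\lambda U_0(\xi)+\mu U_1(\xi')+C|\xi-\xi'|^2+CD(\lambda\xi+\mu\xi')^2 .
\end{equation}
This proves the assertion about $T_i$. With $\xi=\xi'$ it also gives
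\[
1+\delta\ge|E(U)|\ge\lambda|E(U_0)|+\mu|E(U_1)|+c\int e-C\int D^2 .
\]
We have $|E(U_0)|=1+|A\triangle E(U_0)|-2|A\setminus E(U_0)|$, and likewise for $B$. So \eqref{bad} yields
\begin{equation}\label{EQ}
\cE\le C\Big(\delta+\int D^2+Q\Big).
\end{equation}

\emph{Step 4: the term $Q$.} The columns need not be transversal to $L$-Lipschitz graphs, so we first improve the graphs. On a coordinate ball, let $U_i'=\check T_i-C|\xi|^2$. By Lemma \ref{flat},
\begin{equation}\label{semiconvex}
\int|U_i-U_i'|\le C\int e .
\end{equation}
Since $G\circ G\subset G$, the function $U_G+C|\xi|^2$ is convex, so $|U_i'-U_G|=O(\eps)$. Being semiconvex, $U_i'$ therefore has Lipschitz constant at most $\operatorname{Lip}U_G+O(\sqrt\eps)$ on the half ball. So the columns cross its graph transversally.

On a column, $\Delta$ is at most $C|U_0'-U_1'|$, evaluated at the crossing point with the graph of $U_0'$, plus the time spent in $A'\triangle E(U_0')$ and $B'\triangle E(U_1')$. These times, and $|U_i-U_i'|$, are $O(\eps)$ and have integral $O(\cE)$. Thus $Q\le C\int D^2+C\eps\cE$. Together with \eqref{EQ}, this proves the lemma.
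\end{proof}

\begin{proof}[Proof of Lemma \ref{transport}]
Decreasing $p$, we may assume here that $p<0$. Put $S=\nabla w$ and $q(w)^2=\Ric(w,w)-K|w|^2$. By \eqref{OT} and admissibility,
\[
\rho/h\le M_{\lambda,-p}\big(\beta_\lambda\det J(-\mu),\ \beta_\mu\det J(\lambda)\big).
\]
Consider points where $|w|=o(1)$. There $J(t)=I+tS-\frac{t^2}2R(\cdot,w)w+O(|w|^2|S|+|w|^3)$. For $-1/\lambda\le S\le1/\mu$, Minkowski's determinant inequality and $-p<1/n$ give
\[
M_{\lambda,-p}\big(\det(I-\mu S),\det(I+\lambda S)\big)<1\qquad\text{unless }S=0 .
\]
So $\rho/h\le1-c$ when $S$ is bounded away from $0$. For small $S$, Taylor expansion gives
\[
\log(\rho/h)\le-\tfrac{\lambda\mu}2\big(|S|^2+p(\tr S)^2+q(w)^2\big)+O(|S|^3+|w|^3),
\]
and $|S|^2+p(\tr S)^2\ge(1+np)|S|^2$. In both cases,
\begin{equation}\label{hess}
|\nabla w|+q(w)\le C\sqrt{1-\rho/h}+o(1)|w| .
\end{equation}

Regard $w$ as a function on $X$. We claim that
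\begin{equation}\label{poin}
\int_{E(U)}|w|\le C\int_{E(U)}\big(|\nabla w|+q(w)\big).
\end{equation}
Integrating along the lines of the collar reduces this to the fixed Lipschitz domain $E(U_G+\frac14)$. If it failed there, compactness would give a nonzero parallel field with $q(w)=0$ on an open set. A parallel field has $\Ric(w,w)=0$, so this contradicts \eqref{N}.

The hypograph of $\rho$ and $E(U)$ both lie in $Z$ up to null sets, so they differ by measure $O(\delta+\cE)$. On $E(U)$ we have $|w|=o(1)$ by Proposition \ref{qual}(iii). Also $\int\rho(1-\rho/h)\le\delta$. Hence \eqref{hess} and \eqref{poin} give
\[
\int d(x,y)\,d\pi=\int|w|\rho\le C(\sqrt\delta+\cE).
\]
Finally, $|f(x)-g(y)|\le C(d(x,y)+\min\{1,|\log\mathcal R|\})$, and we conclude by \eqref{ratio}.
\end{proof}

\section{Proof of Theorem \ref{concave}}\label{sec:concave}
Put $r=\delta^{1/(n+3)}$ and take $U_0,U_1,U$ from Proposition \ref{graphs}. They are Lipschitz and $\int e\le Cr^{n+3}$, so they differ pointwise by $o(r)$. Dots denote derivatives along a path whose initial velocity $\zeta$ is a unit vector.

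\begin{prop}\label{convex}
There is a $C^2$ function $\cW$ on the collar $\{|\tau|\le1/2\}$ such that
\begin{itemize}
\item $\partial_\tau\cW=-1+o(1)$ and $\{\cW=0\}$ is the graph of a function $\tilde U=U_0+o(1)$,
\item $\int|\tilde U-U_0|\le Cr^2$, and
\item at points with $\eta\ge2\eta_0$, the equalities $\cW=\dot\cW=0$ imply $\ddot\cW>0$.
\end{itemize}
\end{prop}

\subsection{Reduction from Theorem \ref{concave} to Proposition \ref{convex}}
We have $-pK\operatorname{diam}(G_0)^2<\pi^2$. For $p<0<K$ this follows from Myers' theorem. For $K<0<p$ it follows from Sturm comparison, since $\ell_0^p$ is a supersolution bounded away from zero. In the other cases it is trivial.

In case (b), the upper boundary of $E(\tilde U)$ is the graph of a $C^2$ function $\ell$ on $M$, with $\int|f-\ell|\le Cr^2$. This function is a supersolution of the path equation along all geodesics. By comparison and Lemma \ref{path}, it is $(k,p)$-concave.

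In case (a), let $\cK=\Int E(\tilde U)\cap\{\eta>\omega\}$. This set is connected. Indeed, the flow of $V$ carries its points, within $\cK$, into a fixed compact subset of $\Int G$. From there one moves vertically to height $3/(4H)$ and then horizontally.

By Hessian comparison, $u=\log\omega$ satisfies $\ddot u+p\dot u^2\ge n\kappa\ge K$ along unit speed geodesics. So for $a,b\in\cK$, the path from $a$ to $b$ over the minimizing geodesic stays in $\{\eta>\omega\}$. For fixed $a$, the set of $b$ for which it stays in $\cK$ is open and nonempty. It is also closed in $\cK$: if a limiting path touched $\partial E(\tilde U)$, then $\cW$ would have a local maximum $0$ along it, contrary to Proposition \ref{convex}. So $\cK$ is convex with respect to paths.

Let $I_x=(\ell_-(x),\ell_+(x))$ be the fibres of $\cK$, and let $S=\{\ell_+>\frac32\ell_-\}$. Dilations in $\eta$ preserve paths, and $S$ is the projection of $\cK\cap\frac32\cK$. Hence $S$ is convex, and $\ell=\ell_+\mathbf 1_S$ is $(k,p)$-concave by Lemma \ref{path}. For $x\in S$ we have $|I_x|\ge2\eta_0$. For $x\notin S$, the fibre misses at least a third of $[\frac1{2H},\frac1H]$. In both cases $|f(x)-\ell(x)|\le C\,|I_x\triangle(\omega(x),f(x)]|$. Therefore $\int|f-\ell|\le C|A\triangle E(\tilde U)|\le Cr^2$. \qed

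\subsection{Proof of Proposition \ref{convex}}
Let $\Phi=\eta^{m}+C\,d(o,x)^2$, where $m>\max\{p,0\}$ is an even integer and the last term is omitted in case (b). Along paths,
\[
(\eta^m)^{\cdot\cdot}=m\eta^m\big((m-p)\dot\eta^2/\eta^2+K|\dot\gamma|^2\big).
\]
So $\ddot\Phi\ge c$ on the part of the collar where $\eta\ge\eta_0$. Put $s(a)=re^{\Lambda\Phi(a)}$. Given any $C_*$, for large $\Lambda$ we have there
\begin{equation}\label{scale}
\ddot s=s(\Lambda\ddot\Phi+\Lambda^2\dot\Phi^2)\ge C_*(s+|\dot s|).
\end{equation}
In the rest of this section, $C$ is independent of $\Lambda$, while $C_\Lambda$ and $O(\cdot)$ terms in $r$ may depend on it.

We smooth in the spirit of Greene and Wu \cite{GW}, at the variable scale $s$. Embed the collar in some $\R^N$, and extend $\Theta=(\xi,\tau)$ by nearest-point projection. Let $Y\in\R^N$ have density proportional to $(1-|y|^2)_+^3$, and define the $C^2$ function
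\[
W(a)=\E\big[U_0(\xi(a+s(a)Y))-\tau(a+s(a)Y)\big].
\]

\begin{lem}\label{mollify}
Let $\Lambda$ be large. At a point $a_0=(\xi_0,\tau_0)$ with $\eta\ge2\eta_0$ and $|W|+|\dot W|\le r$,
\[
\ddot W\ge-C(|W|+|\dot W|)-C_\Lambda\Big(r^2+r^{-n-2}\int_{B(\xi_0,C_\Lambda r)}e\Big).
\]
\end{lem}

Fix such a $\Lambda$, for which \eqref{scale} holds with $C_*=2C$. Write $a_\xi=(\xi,U_0(\xi))$, and put $\cW=W+C_1\Psi+C_2\,rs$, where
\[
\Psi(a)=r^{-n-1}\int_\Sigma\sqrt{r^2+|a-a_\xi|^2}\;e(\xi)\,d\xi .
\]
Since $\int e\le Cr^{n+3}$, both $\Psi$ and its gradient are $O(r^2)$. The integrand is convex on $\R^N$, so at $a_0$ as in the lemma,
\[
\ddot\Psi\ge c_\Lambda r^{-n-2}\int_{B(\xi_0,C_\Lambda r)}e-Cr^2 .
\]
If $\cW=\dot\cW=0$, then $|W|+|\dot W|\le CC_1r^2+C_2r(s+|\dot s|)\le r$. Choose $C_1$ large and then $C_2$ large. Lemma \ref{mollify} and \eqref{scale} then give $\ddot\cW>0$.

Clearly $\partial_\tau\cW=-1+O(r)$, so $|\tilde U-U_0|(\xi)\le2|W(a_\xi)|+O(r^2)$. By the symmetry of $Y$,
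\[
|W(a_\xi)|\le C_\Lambda r^{-n}\int_{|v|\le C_\Lambda r}|U_0(\xi+v)+U_0(\xi-v)-2U_0(\xi)|\,dv+O(r^2).
\]
By \eqref{semiconvex}, $U_0$ is locally $O(\delta)$-close in $L^1$ to a uniformly Lipschitz and semiconvex function. So these second differences have integral $O(r^2+\delta)$ in $\xi$. Hence $\int|\tilde U-U_0|=O(r^2)$. \qed

\subsection{Proof of Lemma \ref{mollify}}
In normal coordinates, $\circ$ is affine only up to errors of order $s^3$, which is too large. We do better by treating one direction at a time.

\begin{lem}\label{chart}
Let $r\le s=o(1)$. Let $a_0=(\xi_0,\tau_0)$ satisfy $\eta\ge2\eta_0$ and $|U_0(\xi_0)-\tau_0|\le C_0s$, and let $|d\xi(\zeta)|\ge1/C_0$. Then near $a_0$ there is a flat connection, with Christoffel symbols $\Gamma'$ bounded in $C^2$, for which the path with data $(a_0,\zeta)$ is a geodesic. Moreover, there is a smooth $C$-Lipschitz function $U^*$ on $B(\xi_0,C_0s)$, with $\Gamma'$-convex epigraph, such that $|U^*-\tau_0|\le Cs$ and
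\[
\int_{B(\xi_0,C_0s)}|U^*-U_0|\le C\Big(s^{n+4}+\int_{B(\xi_0,Cs)}e\Big).
\]
\end{lem}

\begin{proof}
Complete $\zeta,V$ to a uniformly independent basis at $a_0$. Using the connection of paths, exponentiate the span of the basis vectors other than $\zeta$. Transport $\zeta$ radially along the resulting hypersurface, and follow the paths in this direction. This gives coordinates $(q_1,\dots,q_n,t)$ with $\partial_{q_1}=\zeta$ and $\partial_t=V$ at $a_0$. In them, all Christoffel symbols vanish at $a_0$, and $\Gamma_{11}\equiv0$.

Let $\perp$ denote the components other than $q_1$. A path $c$ on $[0,1]$ between points $a,b$ within $Cs$ of $a_0$ satisfies $|\ddot c|\le Cs|\dot c||\dot c^\perp|\le Cs^2|\dot c^\perp|$. Hence $|\dot c^\perp|\le2|(a-b)^\perp|$. By Lemma \ref{path},
\[
a\circ b=c(\mu)+O(s^4)=\lambda a+\mu b+O\big(s^4+|(a-b)^\perp|^2\big).
\]
Replace $t$ by $\tilde t=t+C_3|a^\perp|^2$, and let $\Gamma'$ be the flat connection of $(q,\tilde t)$. The $q_1$-axis is still a straight line. The new affine combination of $a$ and $b$ lies above the old one by $C_3\lambda\mu|(a-b)^\perp|^2$. So for large $C_3$, raising it by a further $C_3s^4$ puts it in the cone at $a\circ b$.

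In the new coordinates, $E(U_0),E(U_1),E(U)$ are the epigraphs of Lipschitz functions $T_0,T_1,T$. We have just shown that \eqref{flateq} holds on a ball of radius $Cs$, with
\[
e'=\lambda T_0+\mu T_1-T+C_3s^4\ge0 .
\]
Let $\chi(q)$ be a cutoff for this ball at scale $s$. Then
\[
\int\chi\,(\lambda T_0+\mu T_1-T)\,dq=\int\psi\,\big(\mathbf 1_{E(U)}-\lambda\mathbf 1_{E(U_0)}-\mu\mathbf 1_{E(U_1)}\big)\,d\xi\,d\tau,
\]
where $\psi$ is $\chi$ times a Jacobian. Since $\partial_\tau q=O(s)$, both $\psi$ and $\partial_\tau\psi$ are bounded. So the integral in $\tau$ is at most $Ce(\xi)$. Lemma \ref{flat} now gives the required estimate for $\check T_0$. This function is convex and $O(s)$, so it is $C$-Lipschitz on the half ball. Mollify it slightly, and write its graph in the coordinates $(\xi,\tau)$ to obtain $U^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{mollify}]
The assumptions imply those of Lemma \ref{chart}, with $s=s(a_0)$ and $C_0$ independent of $\Lambda$. Differentiating the kernel shows that replacing $U_0$ by $U^*$ changes $W,\dot W,\ddot W$ by at most $C_\Lambda r^{-n-2}\int|U^*-U_0|$. So it suffices to prove, with $U^*$ in place of $U_0$, that
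\begin{equation}\label{goal}
\ddot W\ge-C(|W|+|\dot W|)-O(r^2).
\end{equation}

Let $\nu=(\nabla U^*,-1)$ and $\hat v=(v,\nabla U^*\cdot v)$, and write $\Gamma'[u]=\Gamma'(u,u)$. Convexity of the epigraph means that
\[
\mathcal H(v,v):=\nabla^2U^*(v,v)-\langle\nu,\Gamma'_{(\xi,U^*)}[\hat v]\rangle\ge0 .
\]
Along the path, put $c_y=(\xi_y,\tau_y)=\Theta(a+sy)$ and $u_y=U^*(\xi_y)-\tau_y$, so that $W=\E u_Y$. Then $\dot u_y=\langle\nu_y,\dot c_y\rangle$ and
\begin{equation}\label{second}
\ddot u_y=\mathcal H(\dot\xi_y,\dot\xi_y)+\langle\nu_y,\mathcal G_y\rangle,\qquad
\mathcal G_y=\ddot c_y+\Gamma'_{c_y+u_y\partial_\tau}[\dot c_y+\dot u_y\partial_\tau].
\end{equation}
Set
\[
\sigma=s+|\dot s|,\qquad\bar\nu=\E\nu_Y,\qquad\mathcal N=\E\,\mathcal H(\dot\xi_Y,\dot\xi_Y),\qquad\mathcal T=\E\big[(1-|Y|^2)\tr\mathcal H\big].
\]

We use the inequality $\E|\phi(Y)-\E\phi(Y)|\le C\,\E[(1-|Y|^2)|\nabla\phi(Y)|]$. It follows from the $L^1$ Poincar\'e inequality on a ball with the gradient weighted by the distance to the boundary \cite{BS}, since $Y$ is a marginal of the uniform measure on the unit ball of $\R^{N+6}$. First, it gives
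\[
\E|\nu_Y-\bar\nu|\le Cs(1+\mathcal T).
\]
Next, differentiating $\dot u_y$ in $y$ shows that, for a constant vector $l$ with $|l|\le C\sigma$,
\[
|\nabla_y\dot u_y-l|\le C\big(s|\mathcal H\dot\xi_y|+\sigma|\nu_y-\bar\nu|\big)+O(r^2).
\]
Since $|\mathcal Hv|^2\le\tr\mathcal H\cdot\mathcal H(v,v)$, a second application gives
\[
\E|\dot u_Y-l\cdot Y|\le|\dot W|+Cs\sqrt{\mathcal T\mathcal N}+C\sigma s\mathcal T+O(r^2).
\]

The path is a $\Gamma'$-geodesic, so $\ddot c_0+\Gamma'_{c_0}[\dot c_0]=0$. Also $|u_y|\le Cs$. Taylor expansion about $y=0$ therefore gives
\[
|\mathcal G_y-\ddot s\,d\Theta_{a_0}y-m_y|\le C\big(|W|+|\dot u_y-l\cdot y|\big)+O(r^2).
\]
Here $m_y$ collects the terms linear in $y$ and in $u_y-W$, so $\E m_Y=0$ and $|m_y|\le C\sigma$. In particular,
\[
|\E\langle\nu_Y,m_Y\rangle|=|\E\langle\nu_Y-\bar\nu,m_Y\rangle|\le C\sigma s\mathcal T+O(r^2).
\]
The remaining term has a good sign. Integrating by parts and using that $d\xi$ is surjective,
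\[
\E\langle\nu_Y,d\Theta_{a_0}Y\rangle=\frac s8\,\E\Big[(1-|Y|^2)\tr\big(d\xi_{a_0}^{T}\,\nabla^2U^*\,d\xi_{a_0+sY}\big)\Big]\ge cs\mathcal T-Cs .
\]
Taking expectations in \eqref{second}, we obtain
\[
\ddot W\ge\mathcal N-Cs\sqrt{\mathcal T\mathcal N}+(c\ddot s-C\sigma)s\mathcal T-C(|W|+|\dot W|)-O(r^2).
\]
By \eqref{scale}, the first three terms have a nonnegative sum when $\Lambda$ is large. This proves \eqref{goal}.
\end{proof}

\section{Proof of Theorem \ref{optimal}}\label{sec:optimal}
Let $p=0$ and $k\ne0$. Let $f=e^{-u}\mathbf 1_\Omega$, where a constant is added to $u$ to make $\int f=1$. Put $N=\nabla^2u+K\mathsf g$ and $\Pi(t)=\min\{\lambda t,\mu(1-t)\}$. By Lemma \ref{path}, the triple $(f,f,h)$ is admissible as soon as
\begin{equation}\label{gain}
\log\frac{h(z)}{f(z)}\ge-\int_0^1\Pi\,N(\dot\gamma,\dot\gamma)\,dt-cd^4
\end{equation}
for all minimizing geodesics $\gamma\colon[0,1]\to\Omega$ of length $d$ with $\gamma(\mu)=z$. If $\ell=e^{-u-\phi}$ is $(k,0)$-concave, then $\nabla^2\phi\ge-N$ along geodesics in $\Omega$. Below, $\eps\to0$ is a new parameter.

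\subsection{Proof of (i)}
We construct $N$ so that it is negative only in a thin tube about a curve, the \emph{axis}.

\emph{The metric for $k<0$.} For $(y,\theta)\in\R^{n-1}\times\R$ near $(e_1,0)$, let
\[
\mathsf g=|dy|^2+J^2d\theta^2,\qquad J=|y|^2-1-2y_1\log y_1+y_1 .
\]
Then $J-y\cdot\nabla J=-|y-e_1|^2$. The axis is $\{y=e_1\}$. Extend $\mathsf g$ to a torus, choose $k<0$ with $\Ric\ge(n-1)k$, and let $\Omega$ be a small ball about $(e_1,0)$.

\emph{The metric for $k>0$.} Take $(y,\sigma,\theta)\in\R^{n-2}\times\R\times\R$ near $(e_2,0,0)$. Fix a small $\varsigma>0$, and write $t=(y_2-1)/\varsigma$ and $y^\perp=y-y_2e_2$. Let $\chi\colon\R\to[0,1]$ be smooth, equal to $t^2$ near $0$, positive elsewhere, and equal to $1$ for $|t|\ge1$. Define functions $\alpha_1,\alpha_2$ of $y_2$, vanishing at $1$, by
\[
\alpha_1-y_2\alpha_1'=\varsigma^2(10+t)(1-\chi),\qquad\alpha_2-y_2\alpha_2'=\varsigma^2(10+t)\chi .
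\]
Let
\[
\mathsf g=|dy|^2+I^2d\sigma^2+J^2d\theta^2,\qquad I=y_2+\alpha_1,\qquad J=y_1+y_2-|y^\perp|^2-\sigma^2y_2^2+\alpha_2 .
\]
Then $J-y\cdot\nabla_yJ=|y^\perp|^2+\sigma^2y_2^2+\varsigma^2(10+t)\chi$. The axis is $\{y=e_2,\sigma=0\}$.

On the ball of radius $8\varsigma$ we have $\alpha_i,\alpha_i'=O(\varsigma^2)$, $\alpha_i''=O(\varsigma)$ and $\alpha_1''+\alpha_2''=-\varsigma/y_2$. Let $M_\theta$ denote a slice $\{\theta=\text{const}\}$. The warped product formulas give $\Ric=\Ric_{M_\theta}-\nabla^2J/J$ along the slice, and $-\Delta_{M_\theta}J/J$ in the normal direction. In the orthonormal coordinate frame,
\[
\Ric(e_2,e_2)=-\alpha_1''/I-(\alpha_2''-2\sigma^2)/J=\varsigma+O(\varsigma^2).
\]
The other diagonal entries are at least $1-O(\varsigma)$, and the off-diagonal entries are $O(\varsigma)$. So for small $\varsigma$ this ball has $\Ric>0$ and strictly convex boundary. By Perelman's gluing theorem \cite[Section 4]{Per}, its double carries a smooth metric with $\Ric>0$ that is unchanged outside a thin neighbourhood of the seam. Choose $k>0$ with $\Ric\ge(n-1)k$. The concentric ball $\Omega$ of radius $3\varsigma$ is a convex ball.

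In both cases, rescaling the metric gives any prescribed $k$ of the same sign.

\emph{The deficit.} Let $u=-\frac K2|y|^2-\eps y_1$. In the orthonormal coordinate frame $N$ is diagonal and vanishes in the $y$ directions. Its other entries are
\[
N_{\sigma\sigma}=\frac{K(I-y_2I')}I\ge0\quad(\text{if }k>0),\qquad N_{\theta\theta}=\frac{K(J-y\cdot\nabla_yJ)-\eps\,\partial_1J}J .
\]
Thus $N_{\theta\theta}=-\eps$ on the axis, $N\ge-C\eps$ everywhere, and $N\ge0$ at distance at least $C\sqrt\eps$ from the axis. The right side of \eqref{gain} is at most $C\eps d^2-cd^4\le C\eps^2$. It is positive only if $d\le C\sqrt\eps$ and $z$ is within $C\sqrt\eps$ of the axis. So we may take
\[
\delta=C\eps^2\cdot\eps^{(n-1)/2}=C\eps^{(n+3)/2}.
\]

\emph{The distance.} Suppose that $\int|f-\ell|\le\alpha\eps$ with $\alpha$ small. On a slightly smaller ball, $\phi$ is semiconvex and small in measure. Hence it is bounded and Lipschitz there, and $\int|\phi|\le C\alpha\eps$. Let $m(\theta)$ be the integral of $|\phi|$ over the slice $M_\theta$ of this ball. We claim that near the axis
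\begin{equation}\label{slice}
|\phi|+|\nabla_y\phi|\le Cm(\theta).
\end{equation}
The slices are totally geodesic, and $\phi$ is convex in $y$. For $k<0$, \eqref{slice} is the interior estimate for convex functions. For $k>0$, the two regions $\{\pm t>1\}$ of the slice are flat, and $N$ vanishes along them. So $\phi$ is convex there, and $|\phi|\le Cm(\theta)$ on compact subsets. The axis lies between these regions, so convexity in $y$ gives \eqref{slice}.

The $\theta\theta$ component of $\nabla^2\phi\ge-N$ reads
\[
\partial_\theta^2\phi+J\langle\nabla J,\nabla\phi\rangle\ge-J^2N_{\theta\theta}
\]
in distributions. Test it against a fixed bump function of $\theta$ times an approximate identity at the axis. Since $\partial_\sigma J=0$ on the axis, \eqref{slice} gives $c\eps\le C\int m\,d\theta\le C\alpha\eps$. This is false for small $\alpha$. Hence $\int|f-\ell|\ge c\eps\ge c'\delta^{2/(n+3)}$. \qed

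\subsection{Proof of (ii)}
Let $d_o$ be the distance from a point $o\in S^n$, and let $u=-\frac K2(d_o+\eps)^2$. The eigenvalues of $N$ are $0$ and $K(1-(d_o+\eps)\cot d_o)$, and $u$ has a convex corner at $-o$. So $N\ge0$ outside $B(o,C\eps^{1/3})$, and everywhere if $\eps=0$. Since $d_o$ is $1$-Lipschitz, the right side of \eqref{gain} is at most $K\eps d-cd^4\le C\eps^{4/3}$. It is positive only if $d_o(z)\le C\eps^{1/3}$. So we may take $\delta=C\eps^{(n+4)/3}$.

Along a great circle with arclength $t$ from $o$, the function $-\log\ell+\frac K2t^2$ is convex, while $u+\frac K2t^2$ equals $-K\eps|t|$ plus a constant. A convex function cannot increase and then decrease. So $\int_{1/2\le|t|\le1}|f-\ell|\,dt\ge c\eps$. Integrating over directions gives $\int|f-\ell|\ge c\eps$. \qed

\subsection{Proof of (iii)}
Write $y=(y_0,y_1,y')\in S^{n-1}$, with $y'\in\R^{n-2}$. Near $(y,\theta)=(e_0,0)$, let
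\[
\mathsf g=\mathsf g_{S^{n-1}}+J^2d\theta^2,\qquad J=y_0+\varsigma y_1|y'|^2 .
\]
For $\varsigma=0$ this is the round metric of $S^n$. Fix a small $\varsigma>0$, and cut off the perturbation away from a small convex ball $\Omega$ about $(e_0,0)$. Let $\varrho=y_1-\eps y_0$ and $A=\Omega\cap\{\varrho\le0\}$.

Along a geodesic, $J^2\dot\theta$ is constant, and every linear function $l$ of $y$ satisfies
\[
\ddot l=-|\dot y|^2l+J\dot\theta^2\big(\nabla J\cdot\nabla l-(y\cdot\nabla J)\,l\big),
\]
with gradients taken in $\R^n$. So along a geodesic on $[0,1]$ of length $d$,
\begin{equation}\label{ode}
\ddot\varrho=O(d^2)\varrho+J\dot\theta^2(\varsigma|y'|^2-\eps),\qquad\ddot y'=O(d^2)y' .
\end{equation}
Suppose its endpoints lie in $A$. The Green function of the first equation is comparable to $\Pi$. Hence $\varrho(z)\le C\eps$, and $\varrho(z)>0$ forces $\int\Pi|y'|^2\le C\eps$. By the second equation, this implies $|y'(z)|\le C\sqrt\eps$. So we may take $\delta=C\eps\cdot\eps^{(n-2)/2}=C\eps^{n/2}$.

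Suppose that $S$ is convex and $|A\triangle S|\le\alpha\eps$. The slices $\{\theta=\text{const}\}$ are round and totally geodesic, and in them $A$ is locally a hemisphere. On most slices, $S$ and $A$ differ by measure at most $C\alpha\eps$. On such a slice, near $e_0$, convexity forces $S$ to contain $\{\varrho\le-C\alpha\eps\}$ and to avoid $\{\varrho\ge C\alpha\eps\}$. Take two such slices a fixed distance apart, and join their points with $y'=0$ and $\varrho=-C\alpha\eps$. By \eqref{ode}, $\varrho\ge c\eps-C'\alpha\eps$ on the middle third of this geodesic, which meets a third such slice. For small $\alpha$ this contradicts the convexity of $S$. Hence $|A\triangle S|\ge c\eps\geq c'\delta^{2/n}$. \qed

\end{document}
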